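# Tail-dependent optimal rates for conditional quantiles with randomly truncated data and a smooth joint density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime with a $d$-dimensional covariate is observed under independent left truncation that starts below the support of the lifetime. The joint density has $s$ bounded derivatives and is bounded away from zero near the conditional quantile. The lifetime density $\varphi$ is smooth, positive on a half-line and eventually nonincreasing. With $\theta=s/(s+d)$, we prove that the conditional quantile can be estimated consistently in the uniform norm if and only if $\int\varphi^{\theta}<\infty$, and at the usual uniform rate if and only if $\int\varphi^{\theta^2}<\infty$. When the first integral is finite, we determine the minimax pointwise error up to constants, uniformly over truncation laws satisfying a risk-set condition. It is attained without knowing $\varphi$ or the truncation law. For $s=2$, the kernel estimator of Lemdani, Ould-Saïd and Poulin can miss the usual rate even with exponential tails. For polynomial tails between the two thresholds, a suitable and increasingly heavy truncation gives a faster rate than complete data of the same size.

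*AMS subject classifications:* 62G05, 62G20

*Keywords:* Heavy tails; Kernel; Minimax lower bound; Quantile function; Truncated data

## 1. Introduction

This paper asks how accurately a conditional quantile can be estimated when the response is left-truncated and unbounded.

Let $Y$ be a lifetime with distribution function (df) $F$ and density $\varphi$, let $X\in\mathbb R^d$ be a covariate, and let $f$ be their joint density. A truncation time $T$ with continuous df $G$ is independent of $(X,Y)$, and the triple is recorded only if $T\le Y$. Put
$$F_1(x,y)=\int_{-\infty}^y f(x,z)\,dz,\qquad v(x)=F_1(x,\infty).$$
For a given $p\in(0,1)$ the target is
$$\xi_p(x)=\inf\{y:F_1(x,y)\ge p\,v(x)\}.$$

For complete data and a target with $s$ derivatives, the usual rates are $n^{-s/(2s+d)}$ at a point and $(\log n/n)^{s/(2s+d)}$ uniformly; see Stone [14] and Chaudhuri [4]. Zhao and Yang [17] showed that heavy-tailed errors leave the minimax rate for quantiles unchanged in location-scale models. Tails do matter in density estimation under integrated losses, as shown by Juditsky and Lambert-Lacroix [8] and by Goldenshluger and Lepski [6], whose tail dominance condition involves a fractional power of a maximal function of the density. Patschkowski and Rohde [13] studied pointwise estimation where a density is small.

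Under truncation, Iglesias-Pérez and González-Manteiga [7] studied a conditional product-limit estimator, and Ould-Saïd and Lemdani [11] a reweighted kernel regression estimator. Lemdani, Ould-Saïd and Poulin [9] adapted the latter to quantiles. They stated the uniform rate $\max\{(\log n/(nh^d))^{1/2},h^2\}$ for bandwidth $h$, assuming that $f$ is bounded and twice continuously differentiable. They impose no tail condition, and resistance to heavy tails is one of their motivations. Dependent data were treated in [12]. We know of no result describing how the optimal rate in this model depends on the lifetime distribution.

We give such a description when, as in [9], derivatives are assumed for the joint density rather than for $v$ or $\xi_p$. Write
$$\theta=\frac{s}{s+d},\qquad r=1+\frac1\theta=\frac{2s+d}{s},\qquad I(a)=\int\varphi(y)^a\,dy .$$
Under the assumptions of Section 4, uniform consistency is possible exactly when $I(\theta)<\infty$, and the usual uniform rate exactly when $I(\theta^2)<\infty$. Thus even a conditional median requires a tail condition. When $I(\theta)<\infty$ we find the minimax pointwise rate and an estimator attaining it, and we show that the rate stated in [9] can fail for the estimator of that paper. For polynomial tails we also find the best rate compatible with a given proportion of truncated data.

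Several ideas are borrowed. The pointwise rate is a modulus of continuity in the spirit of Donoho and Liu [5]. Bandwidths that vary with the observation through a pilot density appear in Abramson [1]. Combining infinitely many testing problems into one bad density is a classical device; see Birgé [2].

Section 2 fixes the notation for truncation and Section 3 defines the estimators. The general results are stated in Section 4 and applied to polynomial tails in Section 5. All proofs are in Section 6.

## 2. Background on the truncation model

We take the left endpoint of $F$ to be $1$ and suppose that $G(1)>0$. Let
$$\alpha=\mathbb P(T\le Y),\qquad w=G/\alpha,\qquad S=1-F.$$
The observations $(X_i,Y_i,T_i)$, $1\le i\le n$, are iid with the law of $(X,Y,T)$ given $T\le Y$. We write $\mathbf P_f$ for their distribution. An observed pair $(X_i,Y_i)$ has density $w(y)f(x,y)$. Given this pair, $T_i$ has df $G(\cdot\wedge Y_i)/G(Y_i)$.

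Let $F^*$ and $G^*$ be the dfs of $Y_i$ and $T_i$, and put $S^*=1-F^*$. The risk function is
$$C(y)=G^*(y)-F^*(y)=w(y)S(y).$$
Since $dG^*=S\,dw$, we have
$$w(y)=C(1)\exp\int_1^y\frac{dG^*}{C},\qquad y\ge1. \tag{1}$$
This identity underlies the product-limit estimator of Lynden-Bell [10], studied by Woodroofe [16]:
$$G_n(y)=\prod_{T_i>y}\Big(1-\frac1{nC_n(T_i)}\Big),\qquad C_n(y)=\frac1n\sum_{i=1}^n\mathbf 1\{T_i\le y\le Y_i\}.$$

## 3. The quantile estimators

The estimator $\xi_{p,n}(x)$ of [9] is the $p$th quantile of
$$F_n(y|x)=\frac{\sum_i G_n(Y_i)^{-1}k_d\big(\frac{x-X_i}{h_n}\big)K_0\big(\frac{y-Y_i}{h_n}\big)}{\sum_i G_n(Y_i)^{-1}k_d\big(\frac{x-X_i}{h_n}\big)}, \tag{2}$$
where terms with $G_n(Y_i)=0$ are omitted. We take $k_d$ and $k_0=K_0'$ to be compactly supported $C^1$ probability densities with mean zero.

Our estimator lets the bandwidth in $x$ depend on the lifetime. For $t\ge0$, $u>0$ and $\lambda\ge1$, set
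$$\psi_\lambda(t,u)=\min\Big\{t^\theta,\Big(\frac{t^\theta}{\lambda u}\Big)^{\theta}\Big\}.$$
Let $m=\lfloor n/2\rfloor$, choose a number $\ell\in[1,m]$, and put $\varepsilon=\ell/m$. One takes $\ell=1$ for pointwise estimation and $\ell=\log n$ for uniform estimation.

Let $\hat F^*,\hat G^*$ be the empirical dfs of the first $m$ observations. Put $\hat C=\hat G^*-\hat F^*$ and $\tau=\inf\{y\ge1:\hat C(y)\le\varepsilon\}$. For $1\le y<\tau$ define
$$\hat w(y)=\hat C(1)\exp\int_{(1,y]}\frac{d\hat G^*}{\hat C},\qquad \hat S(y)=\frac{\hat C(y)}{\hat w(y)},\qquad \hat\varphi(y)=\frac{\hat S(\max\{1,y/2\})}{y}.$$
Let $\hat\lambda$ be the smallest minimizer over $\{1,\dots,n\}$ of
$$\lambda\varepsilon+\hat\Psi(\lambda),\qquad\text{where}\quad \hat\Psi(\lambda)=\int_1^\tau\psi_\lambda(\hat\varphi(y),\hat w(y))\,dy.$$
The bandwidth function and the set of lifetimes that we use are
$$\hat h(y)=\Big(\frac{\hat\varphi(y)^\theta}{\hat\lambda\hat w(y)}\Big)^{1/(s+d)},\qquad \mathcal K=\{y\in[1,\tau):\hat h(y)^s\le\hat\varphi(y)^\theta\}.$$

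Fix a compactly supported Lipschitz kernel $K$ on $\mathbb R^d$ with integral one and vanishing moments of orders $1,\dots,s-1$. Write $K_h=h^{-d}K(\cdot/h)$. From the second half of the sample compute
$$\hat F_1(x,y)=\frac1m\sum_{\substack{m<i\le 2m\\ Y_i\in\mathcal K}}\frac{\mathbf 1\{Y_i\le y\}}{\hat w(Y_i)}K_{\hat h(Y_i)}(x-X_i)$$
and
$$\hat\xi_p(x)=\inf\{y\ge1:\hat F_1(x,y)\ge p\hat F_1(x,\infty)\}, \tag{3}$$
with $\inf\emptyset=1$. Neither $\varphi$ nor $G$ enters this definition.

## 4. Assumptions and main results

Throughout, $s\ge1$ is an integer and $\Omega=[-1,1]^d$. The following conditions are used.

**H1** The density $\varphi$ is of class $C^s$ on $\mathbb R$ with bounded derivatives of orders $0,\dots,s$. It vanishes on $(-\infty,1]$, is positive on $(1,\infty)$, and is nonincreasing on some half-line $[y_0,\infty)$.

**H2** The df $G$ is continuous, $G(1)>0$, and, for a constant $B\geq 1$,
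$$\mathbb E[G(Y)\mid Y>y]\le B\,G(y)\qquad\text{for all }y\ge1.$$

**H3** The density $f$ is of class $C^s$ on $\mathbb R^{d+1}$, its partial derivatives of orders $0,\dots,s$ are bounded by $L$, and $\int f(x,y)\,dx=\varphi(y)$ for all $y$. For $x\in\Omega$ we have $0<v(x)\le L$, and $f(x,y)\ge1/L$ whenever $|y-\xi_p(x)|\le1/L$.

Let $\mathcal F$ be the class of densities satisfying H3. We always take $L\ge L_0$, where $L_0$ depends only on $\varphi,s,d,p$ and is supplied by the proofs.

**Remark 1.** Any fixed continuous $G$ with $G(1)>0$, which is the setting of [9], satisfies H2 with $B=1/G(1)$. The condition is restrictive only when $G$ varies with $n$. It is equivalent to $S^*\le BC$: of the observed subjects who survive beyond $y$, a fraction at least $1/B$ have entered by time $y$.

Define the rate function
$$\rho(\varepsilon)=\inf_{\lambda\ge1}\{\lambda\varepsilon+\Psi(\lambda)\},\qquad \Psi(\lambda)=\int_1^\infty\psi_\lambda(\varphi(y),w(y))\,dy. \tag{4}$$

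**Theorem 1.** *Assume H1 and $I(\theta)<\infty$, and let $D\ge1$. There are $c,M>0$, depending only on $\varphi,s,d,p,L,B,D,K$, such that for every $G$ satisfying H2, every $x\in\Omega$ and all $1\le\ell\le cn$,*
$$\sup_{f\in\mathcal F}\mathbf P_f\big(|\hat\xi_p(x)-\xi_p(x)|>M\rho(\ell/n)\big)\le2e^{-D\ell}, \tag{5}$$
$$\inf_{\tilde\xi}\ \sup_{f\in\mathcal F}\mathbf P_f\big(|\tilde\xi-\xi_p(x)|\ge c\rho(\ell/n)\big)\ge\tfrac14e^{-\ell}. \tag{6}$$
*The infimum is over all estimators, including those that use $\varphi$ and $G$.*

In particular, $\rho(1/n)$ is the minimax pointwise rate in probability. The next two results concern a single fixed density, as do those of [9].

**Proposition 1.** *Assume H1–H3 and $I(\theta)<\infty$. With $\ell=\log n$,*
$$\sup_{x\in\Omega}|\hat\xi_p(x)-\xi_p(x)|=O\big(\rho(\log n/n)\big)\qquad\text{a.s.}$$

**Theorem 2.** *Fix $\varphi$ and $G$ satisfying H1 and H2.*

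*(i) There are estimators $\tilde\xi_n$ with $\sup_\Omega|\tilde\xi_n-\xi_p|\to0$ in probability for every $f\in\mathcal F$ if and only if $I(\theta)<\infty$.*

*(ii) There are estimators with $\sup_\Omega|\tilde\xi_n-\xi_p|=O_{\mathbf P}\big((\log n/n)^{s/(2s+d)}\big)$ for every $f\in\mathcal F$ if and only if $I(\theta^2)<\infty$.*

*In each case, when the integral is finite, the estimator (3) with $\ell=\log n$ has the stated property almost surely.*

To describe the estimator (2), put
$$\Theta(h)=\int_1^\infty\min\{\varphi(y)^\theta,h^2\}\,dy.$$
Under H1, monotone convergence gives $\Theta(h)/h^2\to\infty$ as $h\to0$.

**Proposition 2.** *Let $s=2$. Assume H1 and $I(\theta)<\infty$, and fix $G$ satisfying H2 with a finite right endpoint. There is $f\in\mathcal F$, with $v$ continuous, and there is $c>0$, such that for all nonrandom $h_n\to0$ with $nh_n^d\to\infty$,*
$$\liminf_{n\to\infty}\mathbf P_f\Big(\xi_{p,n}(0)\le\xi_p(0)-c\big\{\Theta(h_n)+(nh_n^d)^{-1/2}\big\}\Big)>0.$$
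*The probability tends to one if $nh_n^d\Theta(h_n)^2\to\infty$.*

**Remark 2.** Take $G$ uniform on $[0,2]$ and $\varphi(y)\propto(y-1)_+^3e^{-y}$. The density of Proposition 2 then meets the assumptions of [9], and we obtain the following.

1. For $h_n=(\log n/n)^{1/(d+4)}$, the error divided by $h_n^2$ tends to infinity in probability. So Theorem 1 of [9] needs a further hypothesis when lifetimes are unbounded.
2. If $nh_n^{d+4}\to0$ slowly enough, then $nh_n^d\Theta(h_n)^2\to\infty$. So the normal limit in Theorem 2 of [9] also fails.
3. Every bandwidth in Proposition 2 satisfies $n^{2/(d+4)}\{\Theta(h_n)+(nh_n^d)^{-1/2}\}\to\infty$. Hence none gives (2) the usual pointwise rate, whereas (3) attains it.

The step at fault is in the proof of Lemma 1 of [9], where smoothness of $f$ is passed to its integral over $y$. That step is valid for bounded lifetimes.

**Remark 3.** Our lower bounds do not cover models in which $v$ or $\xi_p$ is itself assumed to have $s$ bounded derivatives. If $I(\theta)<\infty$, then $v$ is continuous by Lemma 1 below. If $I(\theta)=\infty$, the densities used for Theorem 2(i) have a bounded but discontinuous $v$. When $I(\theta)<\infty=I(\theta^2)$, we locate the minimax *uniform* rate only between $\rho(1/n)$ and $\rho(\log n/n)\le\rho(1/n)\log n$.

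## 5. Polynomial tails

In this section H1 holds and $\varphi(y)\asymp y^{-q-1}$ as $y\to\infty$. Then $I(\theta)<\infty$ if and only if $q>q_1$, and $I(\theta^2)<\infty$ if and only if $q>q_2$, where
$$q_1=\frac ds,\qquad q_2=\frac{d(2s+d)}{s^2}.$$
For $s=2$ and $d=1,2,4$, the pair $(q_1,q_2)$ equals $(\frac12,\frac54)$, $(1,3)$ and $(2,8)$. Let $\rho_0$ and $\Psi_0$ be the functions in (4) for complete data, that is, for $w\equiv1$.

### 5.1. A fixed truncation law

**Corollary 1.** *Let $q>q_1$ and fix $G$ satisfying H2. The minimax pointwise rate over $\mathcal F$ is*
$$\rho(1/n)\asymp\rho_0(1/n)\asymp\begin{cases}n^{-s/(2s+d)},&q>q_2,\\ n^{-s/(2s+d)}(\log n)^{(s+d)/(2s+d)},&q=q_2,\\ n^{-(qs-d)/(q(s+d))},&q_1<q<q_2.\end{cases}$$

### 5.2. The proportion of truncated data

The Gaussian simulations of [9] suggest that accuracy at a given $n$ hardly depends on $\alpha$. Since Theorem 1 is uniform in $G$, it lets us determine how much $\alpha$ can matter.

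**Theorem 3.** *Let $q>q_1$. Every $G$ satisfying H2 has*
$$\rho(1/n)\ge c\big\{n^{-s/(2s+d)}+\rho_0(\alpha/n)\big\},$$
*where $c>0$ depends only on $\varphi,s,d,B$. Conversely, let $\beta=(q+1)(1-\theta)$. For each $\alpha\in(0,1)$ there is $R\ge1$ such that*
$$G_R(y)=\min\{1,(y/R)^\beta\},\qquad y\ge0,$$
*has $\mathbb P(T\le Y)=\alpha$, satisfies H2, and gives*
$$\rho(1/n)\le M\big\{n^{-s/(2s+d)}+\rho_0(\alpha/n)\big\}.$$
*For these laws, $B$ and $M$ depend only on $\varphi,s,d$.*

The term $\rho_0(\alpha/n)$ is the rate for a complete sample of size $n/\alpha$. Thus $n$ suitably truncated observations can be as informative, in order of magnitude, as the whole population from which they came, until the usual rate is reached.

For example, let $s=d=q=2$. Complete data, and every fixed $G$ satisfying H2, give the rate $n^{-1/4}$. The law $G_R$ gives $n^{-1/3}+(\alpha/n)^{1/4}$, which is of order $n^{-1/3}$ exactly when $\alpha=O(n^{-1/3})$.

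## 6. Auxiliary results and proofs

Constants in $\lesssim$ and $\asymp$ depend only on the quantities listed in Theorem 1, except that they may depend on $G$ where $G$ is fixed. By H2, on $[1,\infty)$,
$$S^*/B\le C\le S^*,\qquad 1-G^*\le S^*,\qquad 1/B\le w\le1/S. \tag{7}$$
Hence, for fixed $1\le y_1<y_2<\infty$,
$$\int_{y_1}^{y_2}\psi_\lambda(\varphi,w)\,dy\asymp\lambda^{-\theta},\qquad\lambda\ge1. \tag{8}$$

The function $\psi_\lambda(t,u)$ is nondecreasing in $t$ and nonincreasing in $u$ and $\lambda$. It changes by a bounded factor when its arguments do. The function $\rho$ is nondecreasing, $\rho(\varepsilon)\ge\varepsilon$, and $\rho(a\varepsilon)\le a\rho(\varepsilon)$ for $a\ge1$. If $I(\theta)<\infty$, then $w\ge1/B$ and dominated convergence show that $\rho(\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $G$.

**Lemma 1.** *Under H1–H3:*

*(i) $|K_h*f(\cdot,y)(x)-f(x,y)|\lesssim h^s$ for all $h>0$, and $f(x,y)\lesssim\varphi(y)^\theta$.*

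*(ii) If $0\le u(y)\le1$ and $\int u^r\,dF^*\le\varepsilon$, then $\int\varphi^\theta u\,dy\le\rho(\varepsilon)$.*

**Proof.** The first bound follows from Taylor's formula. It gives $f(x,y)\lesssim h^s+h^{-d}\varphi(y)$, and we take $h=\varphi(y)^{1/(s+d)}$.

For (ii), if $\varphi^\theta u>\psi_\lambda(\varphi,w)$ at some $y$, then $\lambda w\varphi^{1-\theta}u^{1/\theta}>1$ there. So at every $y$,
$$\varphi^\theta u\le\psi_\lambda(\varphi,w)+\lambda w\varphi u^r.$$
Integrate, use $dF^*=w\varphi\,dy$, and minimize over $\lambda$. ∎

The pilot $\hat\varphi$ estimates $\bar\varphi(y)=S(y/2)/y$. The next lemma shows that this function can replace $\varphi$ at no cost.

**Lemma 2.** *Assume H1, H2 and $I(\theta)<\infty$. Then $S(y)=o(y^{1-1/\theta})$, $\varphi\lesssim\bar\varphi$ on $[1,\infty)$, and*
$$\int_1^\infty\psi_\lambda(\bar\varphi,w)\,dy\lesssim\Psi(\lambda),\qquad\lambda\ge1.$$

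**Proof.** Monotonicity and integrability give $y\varphi(y)^\theta\to0$, and the first claim follows by integration. For $y\ge2y_0$ we have $S(y/2)\ge y\varphi(y)/2$, and $\bar\varphi$ is bounded below on $[1,2y_0]$. This proves the second claim.

The interval $[1,2y_0]$ contributes $O(\lambda^{-\theta})$ to the integral, which is acceptable by (8). Since $w(2y)\ge w(y)$, the remainder is at most $2\int_{y_0}^\infty g$, where $g(y)=\psi_\lambda(S(y)/y,w(y))$. With $A(y)=y^{1-\theta}S(y)^\theta$, we can write
$$y\,g(y)=A(y)\min\Big\{1,\Big(\frac{A(y)}{\lambda C(y)}\Big)^\theta\Big\}.$$
Define $\mu$ by $\mu^{1-\theta}=4B$, and let $y\ge y_0$.

- If $S(\mu y)\le S(y)/2$, then $S(y)\le2\mu y\varphi(y)$. So $g(y)\le2\mu\,\psi_\lambda(\varphi(y),w(y))$.
- Otherwise $A(\mu y)\ge2BA(y)$, while $C(\mu y)\le S^*(y)\le BC(y)$. So $g(y)\le\mu g(\mu y)/2$.

Integrating the sum of these bounds yields
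$$\int_{y_0}^Rg\le2\mu\Psi(\lambda)+\frac12\int_{y_0}^Rg+\frac12\int_R^{\mu R}g.$$
The last integral is at most $\log\mu\cdot\sup_{y\ge R}A(y)$, which tends to zero by the first claim. Hence $\int_{y_0}^\infty g\le4\mu\Psi(\lambda)$. ∎

**Lemma 3.** *Let $(Z_i,V_i)$, $i\le m$, be iid real pairs with $|Z_i|\le\Gamma$ and $EZ_i^2\le\sigma^2$. For $t\ge1$, with probability at least $1-e^{-t}$,*
$$\sup_{y\le\infty}\Big|\frac1m\sum_iZ_i\mathbf 1\{V_i\le y\}-EZ_1\mathbf 1\{V_1\le y\}\Big|\lesssim\sigma\sqrt{t/m}+\Gamma t/m.$$
*The same bound holds with $\{V_i>y\}$.*

**Proof.** Call the supremum $\mathcal W$. It may be taken over rational $y$. After symmetrization, and conditionally on the data, the sums are partial sums of a Rademacher series ordered by the $V_i$. Doob's inequality therefore gives $E\mathcal W\le4\sigma/\sqrt m$.

Talagrand's inequality in the form of [3] states that, for a countable class of functions bounded by $\Gamma$ with variances at most $\sigma^2$,
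$$\mathcal W\le2E\mathcal W+c_0\big(\sigma\sqrt{t/m}+\Gamma t/m\big)$$
with probability at least $1-e^{-t}$, where $c_0$ is universal. The last claim follows by subtraction. ∎

Since $r>2$, we may fix $\nu\in(1/r,1/2)$. Put $\eta(y)=(\varepsilon/S^*(y))^\nu$, where $\varepsilon=\ell/m$.

**Lemma 4.** *Under H1 and H2 there is an event $\mathcal E$, determined by the first $m$ observations and of probability at least $1-e^{-D\ell}$, on which $S^*(\tau)\lesssim\varepsilon$ and, for all $1\le y<\tau$,*
$$S^*(y)\gtrsim\varepsilon,\qquad\hat C(y)\asymp C(y),\qquad|\log(\hat w(y)/w(y))|\lesssim\eta(y).$$
*In particular, $\hat w\asymp w$ and $\hat\varphi\asymp\bar\varphi$ on $[1,\tau)$.*

**Proof.** Let $\delta=e^{-D-2}$. Define $z_0>z_1>\dots>z_J=1$ by $S^*(z_j)=\min\{1,2^j\delta\varepsilon\}$, stopping when the minimum equals one.

The number of $i\le m$ with $Y_i>z_0$ is binomial with mean $\delta\ell$. By Chernoff's bound it is less than $\ell$, except with probability at most $(e\delta)^\ell=e^{-(D+1)\ell}$. When it is less than $\ell$, we have $\tau\le z_0$.

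For $1\le j\le J$, apply Lemma 3 with $Z_i=\mathbf 1\{Y_i>z_j\}$, with $V_i=Y_i$ or $T_i$, and with $t=(D+1)\ell+j+1$. Since $T_i\le Y_i$, we get for $z_j\le y\le z_{j-1}$
$$|\hat F^*(y)-F^*(y)|+|\hat G^*(y)-G^*(y)|\lesssim\varepsilon\big(\sqrt{j2^j}+j\big)\lesssim\varepsilon2^{j(1-\nu)}\asymp S^*(y)\eta(y). \tag{9}$$
Let $\mathcal E$ be the intersection of all these events. The failure probabilities sum to at most $e^{-D\ell}$.

On $[1,z_0]$ we have $\eta\lesssim1$, so (9) gives $\hat C\lesssim S^*$ and $1-\hat G^*\lesssim S^*$. If $\eta(y)$ is below a small constant, then (7) and (9) give $\hat C(y)\ge S^*(y)/(2B)$. Otherwise $S^*(y)\lesssim\varepsilon$. In both cases
$$S^*(y)\lesssim\max\{\hat C(y),\varepsilon\}.$$
By right-continuity $\hat C(\tau)\le\varepsilon$, so $S^*(\tau)\lesssim\varepsilon$. For $y<\tau$ we have $\hat C(y)>\varepsilon$, so $\hat C\asymp S^*\asymp C$.

By (1), for $y<\tau$,
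$$\log\frac{\hat w(y)}{w(y)}=\log\frac{\hat C(1)}{C(1)}+\int_{(1,y]}\Big(\frac1{\hat C}-\frac1C\Big)d\hat G^*+\int_{(1,y]}\frac{d(\hat G^*-G^*)}{C}. \tag{10}$$
Integrate the last term by parts and use $|dC|\le dF^*+dG^*$. By (9), the absolute value of (10) is at most a constant times
$$\eta(y)+\int_{(1,y]}\frac{\eta}{S^*}\,d(\hat G^*+G^*+F^*).$$
The integrating measure gives mass $O(S^*(z_j))$ to $(z_j,z_{j-1}]$, so this interval contributes $O(2^{-j\nu})$. The sum over the intervals meeting $(1,y]$ is geometric and is $O(\eta(y))$. ∎

**Proof of (5).** Condition on the first $m$ observations and work on $\mathcal E$. Lemmas 2 and 4 give $\hat\Psi\lesssim\Psi$. Restricting $\lambda$ in (4) to $\{1,\dots,n\}$ costs only a constant factor. Indeed, $\lambda\le n$ can be rounded up, while for $\lambda>n$ we have $\lambda\varepsilon\ge1\gtrsim\varepsilon+\Psi(1)$. Therefore
$$Q:=\hat\lambda\varepsilon+\hat\Psi(\hat\lambda)\lesssim\rho(\varepsilon).$$

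The conditional mean of $\hat F_1(x,y)$ is
$$\int_{\mathcal K\cap[1,y]}\frac{w(z)}{\hat w(z)}\,K_{\hat h(z)}*f(\cdot,z)(x)\,dz.$$
By Lemmas 1 and 4, its distance from $F_1(x,y)$ is bounded, uniformly in $x$ and $y$, by a constant times
$$\int_{\mathcal K}\hat h^s+\int_{[1,\tau)\setminus\mathcal K}\varphi^\theta+\int_1^\tau\eta\varphi^\theta+\int_\tau^\infty\varphi^\theta. \tag{11}$$
Since $\varphi\lesssim\hat\varphi$, the first two terms are $O(\hat\Psi(\hat\lambda))$. We have $\eta\lesssim1$ before $\tau$ and $\eta\gtrsim1$ after it, so the last two terms are $O(\int\varphi^\theta\min\{1,\eta\})$. As $\nu r>1$,
$$\int\min\{1,\eta\}^r\,dF^*=\int_0^1\min\{1,(\varepsilon/t)^{\nu r}\}\,dt\lesssim\varepsilon.$$
Lemma 1(ii) now shows that (11) is $O(\rho(\varepsilon))$.

For the random part, note that on $\mathcal K$
$$\frac1{\hat w\hat h^d}=\frac{\hat\lambda\hat h^s}{\hat\varphi^\theta}\le\hat\lambda.$$
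Thus the variables $Z_i=\mathbf 1\{Y_i\in\mathcal K\}K_{\hat h(Y_i)}(x-X_i)/\hat w(Y_i)$ satisfy $|Z_i|\lesssim\hat\lambda$ and
$$EZ_i^2\lesssim\int_{\mathcal K}\frac{\varphi^\theta}{\hat w\hat h^d}\lesssim\hat\lambda\hat\Psi(\hat\lambda).$$
Lemma 3 with $t=D\ell$ bounds the deviation from the conditional mean, uniformly in $y$, by a constant times
$$\{\hat\lambda\varepsilon\hat\Psi(\hat\lambda)\}^{1/2}+\hat\lambda\varepsilon\lesssim Q. \tag{12}$$

Consequently, with probability at least $1-2e^{-D\ell}$, we have $\sup_{y\le\infty}|\hat F_1(x,y)-F_1(x,y)|\le\Delta$, where $\Delta$ is a constant multiple of $\rho(\ell/n)$. If $\ell/n$ is small enough, then $3L\Delta\le1/L$. By H3, the function $\hat F_1(x,y)-p\hat F_1(x,\infty)$ is then negative for all $y\le\xi_p(x)-3L\Delta$ and positive at $y=\xi_p(x)+3L\Delta$. Hence $|\hat\xi_p(x)-\xi_p(x)|\le3L\Delta$. ∎

**Proof of Proposition 1.** Take $D=2$ and work on $\mathcal E$. For $y<\tau$, (1) and (7) give
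$$\log w(y)\le B\int_1^y\frac{dG^*(z)}{\max\{1-G^*(z),S^*(y)\}}\le B\Big(1+\log\frac1{S^*(y)}\Big).$$
Since $S^*(y)\gtrsim1/n$, we get $w(y)\lesssim n^B$ and $S(y)=C(y)/w(y)\gtrsim n^{-B-1}$. Lemma 2 then bounds $y$ by a power of $n$. It follows that $\hat h$ is bounded below by a negative power of $n$.

So $\hat F_1(\cdot,y)$ and its conditional mean have Lipschitz constants $O(n^a)$, for a fixed $a$ and uniformly in $y$. Apply Lemma 3 with $t=(d(a+1)+2)\log n$ at each point of a grid of mesh $n^{-a-1}$ in $\Omega$. The discretization error is $O(1/n)$. Hence the bound (12) holds uniformly on $\Omega$, except with probability $O(n^{-2})$.

The bound (11) and the passage to quantiles are already uniform in $x$. The Borel–Cantelli lemma completes the proof. ∎

All the lower bounds come from one construction. It gathers a fixed fraction of the mass of each remote lifetime interval into a narrow peak in $x$, and then perturbs the peaks.

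Choose an integer $j_0\ge y_0+1$ with $\varphi(j_0)\le1$ and $F(j_0-2)>(1+p)/2$. For $j\ge j_0$ put
$$\varphi_j=\varphi(j),\qquad w_j=w(j),\qquad b_j=\varphi_j^{1/(s+d)}.$$
Thus $b_j^s=\varphi_j^\theta$, and on $[j-1,j]$ we have $\varphi\ge\varphi_j$ and $w\le w_j$. Fix the following $C^\infty$ functions:

- a compactly supported density $v_0$ on $\mathbb R^d$, equal to a constant $\gamma>0$ on $\Omega$;
- $\chi:\mathbb R\to[0,1]$, supported in $(-1,0)$, with $\int\chi=1/2$;
- $U:\mathbb R^d\to[0,1]$, supported in $\{|x|\le2\}$, with $U(x)=1-|x|^2/2$ for $|x|\le1$ and $U\le1/2$ elsewhere;
- $W:\mathbb R^d\to[-1,1]$, supported in $\{|x|<1\}$, with $W(0)=1$ and $\int W=0$.

Take a set $\mathcal J\subset\{j\ge j_0\}$, points $\zeta_j,x_j\in\mathbb R^d$ and widths $h_j\ge0$ such that
$$|x_j-\zeta_j|+h_j\le b_j,\qquad\sup_x\sum_{j\in\mathcal J}b_j^s\,\mathbf 1\{|x-\zeta_j|\le2b_j\}\le A_0. \tag{13}$$
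Define
$$f(x,y)=v_0(x)\varphi(y)+\kappa\sum_{j\in\mathcal J}\chi(y-j)\Big\{b_j^sU\Big(\frac{x-\zeta_j}{b_j}\Big)-\varphi_j\|U\|_1v_0(x)+\frac{h_j^s}4W\Big(\frac{x-x_j}{h_j}\Big)\Big\}, \tag{14}$$
where the last term is absent if $h_j=0$.

**Lemma 5.** *Assume H1 and H2. There are $\kappa>0$ and $L_0$, depending only on $A_0,\varphi,s,d,p$, with the following properties.*

*(i) Every function (14) satisfies H3 for $L\ge L_0$.*

*(ii) Two such densities $f,f'$ satisfy $|\xi_p(x)-\xi_p'(x)|\gtrsim|v(x)-v'(x)|$ on $\Omega$, where primes refer to $f'$.*

*(iii) If $f'$ is obtained from $f$ by setting $h_j=0$ for $j\in\mathcal I\subset\mathcal J$, then the Kullback–Leibler divergence for one observation satisfies*
$$\mathrm{KL}(f,f')\lesssim\sum_{j\in\mathcal I}w_jh_j^{2s+d}/b_j^s.$$

**Proof.** Each expression in braces has integral zero in $x$, so the lifetime marginal is $\varphi$. The summands have disjoint supports and $h_j\le b_j\le1$, so the derivatives of order at most $s$ are uniformly bounded.

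If $\kappa\|U\|_1\le1$, the middle term is absorbed by $v_0\varphi$. On the support of the $W$ term, the factor $U$ is at least $1/2$. Thus $f\ge0$ everywhere, and on that support
$$f\ge\kappa\chi(y-j)b_j^s/4,$$
whether or not the $W$ term is present.

For $x\in\Omega$, (13) and $\sum\varphi_j\le1$ give $|v(x)-\gamma|\le\kappa(A_0+\gamma\|U\|_1)$. For small $\kappa$ we therefore have $pv(x)/\gamma\in[p/2,(1+p)/2]$. Since $f(x,y)=\gamma\varphi(y)$ for $y\le j_0-1$,
$$\xi_p(x)=F^{-1}\big(pv(x)/\gamma\big). \tag{15}$$
These quantiles lie in a fixed compact subinterval of $(1,j_0-1)$, near which $\varphi$ is bounded above and away from zero. This proves (i) and (ii).

Both densities have the same $w$ and the same law of $T_i$ given $(X_i,Y_i)$. Bounding the divergence by the $\chi^2$ divergence gives $\mathrm{KL}(f,f')\le\iint w(f-f')^2/f'$. The displayed lower bound on the density then yields (iii). ∎

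We use two standard testing bounds (see [15, Chapter 2]). For laws $P_0,P_1$, the average error probability of any test is at least $\frac14\exp\{-\mathrm{KL}(P_1,P_0)\}$. For laws $P_1,\dots,P_N$ and any law $P_0$, Fano's inequality bounds the average error probability below by
$$1-\frac{\max_i\mathrm{KL}(P_i,P_0)+\log2}{\log N}.$$

**Proof of (6).** By (8), $\Psi(1)\gtrsim1$, and $\Psi$ is continuous and nonincreasing. So for small $\ell/n$ there is $\lambda\ge1$ with $\Psi(\lambda)=\lambda\ell/n$. Then $\rho(\ell/n)\le2\Psi(\lambda)$.

Put $\psi_j=\psi_\lambda(\varphi_j,w_j)$. The integrand of $\Psi$ is nonincreasing on $[j_0-1,\infty)$. Together with (8), this gives
$$\Psi(\lambda)\lesssim\sum_{j\ge j_0}\psi_j\le\Psi(\lambda).$$

In (14) take all $j\ge j_0$, with $\zeta_j=x_j=x$ and $A_0=I(\theta)$. Let $f$ have $h_j^s=c_1\psi_j$, where $c_1\le1$, and let $f'$ have $h_j=0$. Since $\psi_j^{1/\theta}\le b_j^s/(\lambda w_j)$,
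$$\mathrm{KL}(f,f')\lesssim c_1^r\sum_j\frac{w_j\psi_j^{1+1/\theta}}{b_j^s}\le\frac{c_1^r}\lambda\sum_j\psi_j\le c_1^r\frac\ell n.$$
Choose the constant $c_1$ so that $n\,\mathrm{KL}(f,f')\le\ell$. On the other hand,
$$v(x)-v'(x)=\frac{\kappa c_1}8\sum_j\psi_j\gtrsim\rho(\ell/n).$$
Lemma 5(ii) and the two-point bound give (6). This completes the proof of Theorem 1. ∎

**Proof of Theorem 2.** Sufficiency in (i) follows from Proposition 1. If $I(\theta^2)<\infty$, then $I(\theta)<\infty$ and $\Psi(\lambda)\lesssim\lambda^{-\theta}$. So $\rho(\varepsilon)\lesssim\varepsilon^{1/r}$ for $\varepsilon\le1$, which gives sufficiency in (ii).

For necessity we construct densities $f_\omega$ of the form (14), indexed by $\omega=(\omega_1,\omega_2,\dots)$. The coordinate $\omega_k$ takes finitely many values and controls the $W$ terms on a finite set $\mathcal J_k$. The sets $\mathcal J_k$ are disjoint. We also construct $n_k\uparrow\infty$ and $\Delta_k>0$ such that, for large $k$ and any fixed values of the other coordinates:

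(a) changing $\omega_k$ changes $\xi_p$ by at least $2\Delta_k$ in the uniform norm on $\Omega$;

(b) any guess of $\omega_k$ from $n_k$ observations has average error probability at least $1/5$.

Suppose this is done, and give the $\omega_k$ independent uniform laws. Any estimators then satisfy, for large $k$,
$$\int\mathbf P_{f_\omega}\Big(\sup_\Omega|\tilde\xi_{n_k}-\xi_p|\ge\Delta_k\Big)d\omega\ge\frac15.$$
By the reverse Fatou lemma, there is a single $\omega$ for which the upper limit of these probabilities is at least $1/5$. It therefore suffices to have $\Delta_k\gtrsim1$ when $I(\theta)=\infty$, and $\Delta_k(n_k/\log n_k)^{1/r}\to\infty$ when $I(\theta)<\infty=I(\theta^2)$.

*Case $I(\theta)=\infty$.* Here $\sum b_j^s=\infty$, whereas $b_j\to0$ and $\sum\varphi_j<\infty$. Choose a sequence of disjoint closed balls in $\Omega$. Choose the $\mathcal J_k$ successively, so far out that $2b_j$ is at most the radius of the $k$th ball for $j\in\mathcal J_k$, and so that
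$$1\le\sum_{\mathcal J_k}b_j^s\le2,\qquad\sum_{\mathcal J_k}\varphi_j\le k^{-2}.$$
Let $\mathcal J=\bigcup\mathcal J_k$. For $j\in\mathcal J_k$, let $\zeta_j=x_j$ be the centre of the $k$th ball, and put $h_j=\omega_kb_j$ with $\omega_k\in\{0,1\}$. Then (13) holds with $A_0=2$.

Changing $\omega_k$ changes $v$ at that centre by at least $\kappa/8$. This gives (a) with $\Delta_k\gtrsim1$. By Lemma 5(iii) and $w\le1/\alpha$, the divergence is $O(k^{-2})$. So (b) holds with $n_k=k$.

*Case $I(\theta)<\infty=I(\theta^2)$.* Take all $j\ge j_0$, with $\zeta_j=0$ and $A_0=I(\theta)$. Choose the $\mathcal J_k$ so that $\Sigma_k=\sum_{\mathcal J_k}\varphi_j^{\theta^2}\to\infty$, and put $h_j=0$, $x_j=0$ outside their union. For a small constant $c_2>0$, set
$$t_k=\Big(\frac{c_2\log n_k}{n_k\Sigma_k}\Big)^{1/r},\qquad h_j^s=t_k\varphi_j^{\theta^2}\quad(j\in\mathcal J_k).$$
Then $h_j\le t_k^{1/s}$.

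Let $\varrho_k=\frac12\min_{\mathcal J_k}b_j$. Take $n_k$ so large that $t_k^{1/s}\le\varrho_k$ and the ball $\{|x|\le\varrho_k\}$ contains $N_k\ge n_k^{1/(4s+2d)}$ points at mutual distances greater than $t_k^{1/s}$. Let $\omega_k$ select one of these points as the common value of $x_j$, $j\in\mathcal J_k$. Then (13) holds.

Changing $\omega_k$ changes $v$ at the selected point by $\kappa t_k\Sigma_k/8$. So (a) holds with
$$\Delta_k\gtrsim(\log n_k/n_k)^{1/r}\,\Sigma_k^{1-1/r}.$$
Let $f'$ be obtained by deleting the $W$ terms on $\mathcal J_k$. It does not depend on $\omega_k$. Since $\theta^2r-\theta=\theta^2$, Lemma 5(iii) gives
$$n_k\,\mathrm{KL}(f_\omega,f')\lesssim n_kt_k^r\Sigma_k=c_2\log n_k.$$
For small $c_2$ the left side is at most $\frac12\log N_k$, and Fano's inequality gives (b). ∎

**Proof of Proposition 2.** In (14) take all $j\ge j_0$, with $\zeta_j=x_j=0$ and $h_j=0$. The series for $v$ converges uniformly, so $v$ is continuous. For $x\in\Omega$,
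$$v(0)-v(x)=\frac\kappa2\sum_jb_j^2\{1-U(x/b_j)\}\ge\frac\kappa4\sum_j\min\{b_j^2,|x|^2\}.$$
Write $h=h_n$, and let constants depend also on $k_d$ and $k_0$. Comparing the sum with an integral gives
$$v(0)-\int k_d(u)v(-hu)\,du\gtrsim\sum_j\min\{b_j^2,h^2\}\ge\Theta(h)-j_0h^2. \tag{16}$$

Put $\Delta=c\{\Theta(h)+(nh^d)^{-1/2}\}$, which tends to zero, and $y=\xi_p(0)-\Delta$. We have $\xi_{p,n}(0)\le y$ whenever
$$V_n=\frac\alpha{nh^d}\sum_{i=1}^n\frac{k_d(-X_i/h)}{G_n(Y_i)}\Big\{K_0\Big(\frac{y-Y_i}h\Big)-p\Big\}>0.$$

The function $C$ is bounded away from zero between $1$ and the right endpoint of $G$. Hence, uniformly in $z\ge1$,
$$\log G_n(z)=-\sum_{T_i>z}\frac1{nC_n(T_i)}+O_{\mathbf P}(1/n).$$
The decomposition used in (10), with the uniform $O_{\mathbf P}(n^{-1/2})$ bound for empirical dfs, gives $\sup_{z\ge1}|G_n(z)/G(z)-1|=O_{\mathbf P}(n^{-1/2})$. Therefore $V_n=\tilde V_n+o_{\mathbf P}((nh^d)^{-1/2})$, where $\tilde V_n$ is defined with $G$ in place of $G_n$.

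For large $n$,
$$E\tilde V_n=\gamma\int k_0(u)F(y-hu)\,du-p\int k_d(u)v(-hu)\,du.$$
By (15), the first term is $pv(0)+O(\Delta+h^2)$. Combine this with (16) and $\Theta(h)/h^2\to\infty$. If $c$ is small enough, there is $c_3>0$ such that, for large $n$,
$$E\tilde V_n\ge c_3\Theta(h)-(nh^d)^{-1/2}.$$

The variance of $\tilde V_n$ is of exact order $(nh^d)^{-1}$, because $f=\gamma\varphi$ on $\Omega\times[1,j_0-1]$ and $f$ is bounded by a multiple of the integrable function $\varphi^\theta$. Its independent summands are $O((nh^d)^{-1})$. By Lindeberg's theorem, the standardized $\tilde V_n$ is asymptotically normal. Both claims follow. ∎

**Proof of Corollary 1.** For fixed $G$ we have $w\asymp1$, so $\rho\asymp\rho_0$. The two terms in $\psi_\lambda(y^{-q-1},1)$ are equal at $y_\lambda=\lambda^{1/((q+1)(1-\theta))}$. Using (8) for small $y$, we get
$$\Psi_0(\lambda)\asymp\lambda^{-\theta}\int_1^{y_\lambda}y^{-\theta^2(q+1)}\,dy+y_\lambda^{1-\theta(q+1)}.$$
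In the three cases this has order $\lambda^{-\theta}$, $\lambda^{-\theta}\log(e\lambda)$ and $y_\lambda^{1-\theta(q+1)}$, respectively. Balancing with $\lambda/n$ gives the stated rates. In the third case the balance occurs at $y_\lambda\asymp n^{1/q}$. ∎

**Proof of Theorem 3.** By (8), $\Psi(\lambda)\gtrsim\lambda^{-\theta}$, so $\rho(1/n)\gtrsim n^{-1/r}$. Since $w\le1/\alpha$, we also have $\Psi(\lambda)\ge\Psi_0(\lambda/\alpha)$, so $\rho(1/n)\ge\rho_0(\alpha/n)$. This proves the first claim.

The condition $q>q_1$ is equivalent to $\beta<q$. For $z\ge y\ge1$ we have $G_R(z)/G_R(y)\le(z/y)^\beta$. Hence H2 holds for every $R\ge1$ with
$$B=\sup_{y\ge1}\mathbb E\big[(Y/y)^\beta\mid Y>y\big]<\infty.$$
The probability $\mathbb EG_R(Y)$ decreases continuously from one to zero as $R$ runs over $[1,\infty)$. So it equals the prescribed $\alpha$ for some $R$.

For that $R$ we have $\alpha\le R^{-\beta}\mathbb EY^\beta$, whence $w(y)\ge\min\{1/\alpha,\ y^\beta/\mathbb EY^\beta\}$. It follows that
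$$\Psi(\lambda)\lesssim\Psi_0(\lambda/\alpha)+\lambda^{-\theta}\int_1^\infty y^{-\theta^2(q+1)-\theta\beta}\,dy.$$
The integral is finite because $\theta^2(q+1)+\theta\beta=\theta(q+1)>1$.

Given $\lambda_0\ge1$, take $\lambda=\max\{n^{1/(1+\theta)},\alpha\lambda_0\}$. Then
$$\rho(1/n)\lesssim n^{-1/r}+\lambda_0\alpha/n+\Psi_0(\lambda_0).$$
Minimizing over $\lambda_0$ finishes the proof. ∎
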